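# Tight Approximation Exponents for Integer Maximum Flow in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of delivering as many indivisible packets as possible to a base station, when each of $n$ sensors pays for its transmissions from a finite battery. Bodlaender, Tan, van Dijk and van Leeuwen proved this problem APX-hard and suggested that it has a 2-approximation. We prove that, on directed networks, it is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$. This holds with one source, equal batteries, two power settings and bounded degree. Ratio $n+1$ is attainable, so the exponent is optimal. Unless P=NP, the result also excludes a constant ratio claimed in the literature. We then determine the exponent in the geometric model, where a transmission costs the squared distance and batteries may differ. Here we give an $O((n\log n)^{2/3})$-approximation algorithm, and prove that ratio $n^{2/3-\varepsilon}$ is NP-hard to achieve in the plane.

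## 1 Introduction

In a data-gathering sensor network, packets travel to a base station through a sequence of radio transmissions. Each transmission drains the battery of the sender, by an amount that depends on the receiver. The total amount of data that can be delivered is thus the value of a maximum flow with one energy constraint per sensor. If packets can be divided, this is a linear program (see e.g. Chang and Tassiulas [3]).

Bodlaender, Tan, van Dijk and van Leeuwen [2] studied indivisible packets, under the name *Integer Max-Flow WSNC*. They proved that the problem is strongly NP-complete, also for sensors on a line with squared distances as costs, and that it is APX-hard with two power settings. They gave an algorithm whose additive error is at most the number of arcs, and conjectured that it leads towards a 2-approximation.

Nutov [7] subsequently claimed a polynomial time algorithm that finds a flow of value $\lfloor \mathrm{OPT}/16\rfloor$, and hence a 31-approximation. The claim rests on a bicriteria algorithm that may exceed the batteries by a factor 4.

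We strengthen APX-hardness to hardness within $n^{1-\varepsilon}$, still with two power settings. *Unless P=NP, this is incompatible with both the conjecture in [2] and the constant ratio stated in [7].* We have had access only to the abstract of [7], so we do not point to a faulty step there. Its bicriteria result is not contradicted. An example in Section 3.1 shows that changing the batteries by a constant factor can change the optimum by a factor $n$.

In the geometric model, the triangle inequality makes the problem easier, and the correct exponent turns out to be $2/3$. We prove hardness within $n^{2/3-\varepsilon}$ for points in the plane with unequal batteries. Our $O((n\log n)^{2/3})$-approximation works for squared distances in any metric. For general networks we reduce the additive error to $n$, and show that ratio 2 is attainable if every sensor can afford each of its arcs twice.

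Some of the ingredients are classical. In our reductions, one part of a route selects a truth assignment and another part checks the clauses. This follows Even, Itai and Shamir [4] on two-commodity flow, and is related to the paths with forbidden pairs of Gabow, Maheshwari and Osterweil [5]. The new point is a gadget that enforces such conflicts on all but a few packets of a single commodity. Our rounding lemma adapts the sorting argument of Shmoys and Tardos [9] for generalized assignment. For the inapproximability of other single-sink flow problems, see Shepherd and Vetta [8].

Section 2 fixes the notation. Section 3 contains the hardness results, and Section 4 the matching algorithms.

## 2 Preliminaries

### 2.1 The Model

A network is a directed graph on $n$ sensors and a sink $t$, which has no outgoing arcs. Some sensors are *sources*. Each sensor $v$ has a positive integer battery $E_v$, and each arc $vw$ has a non-negative integer cost $e_{vw}$. The arc is *usable* if $e_{vw}\le E_v$. No other arc can carry a packet, so we ignore all other arcs throughout, also in fractional flows.

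In a *geometric configuration*, the nodes are points of a metric space with distance $d$. Each sensor $v$ has an arc to every other node $w$, of cost $d(v,w)^2$. This arc is usable exactly when $d(v,w)$ is at most the *range* $r(v)=\sqrt{E_v}$. In that case we say that $v$ *reaches* $w$.

### 2.2 The Problem

A *flow* $f$ assigns non-negative values to the arcs, with conservation at every sensor that is not a source. Its *value* $|f|$ is the amount entering $t$. It is *feasible* if
$$\sum_w e_{vw}f_{vw}\le E_v\qquad\text{for every sensor }v.$$
The Integer Max-Flow WSNC problem asks for a feasible integral flow of maximum value. We denote this value by $\mathrm{OPT}$, and the fractional optimum by $\mathrm{OPT}^*$. We exclude source-to-sink paths of cost zero, so both values are finite. An optimal fractional flow can be found by linear programming. A *$\rho$-approximation* is a polynomial time algorithm that returns a feasible integral flow of value at least $\mathrm{OPT}/\rho$.

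We use the standard path decomposition [1]. Every flow $f$ contains weighted simple paths from sources to $t$, of total weight $|f|$. They can be found in polynomial time, with integral weights if $f$ is integral. Note also that one packet on any simple path of usable arcs is feasible.

## 3 Complexity

We first treat general graphs, where the reduction is short. We then realize the same idea with points in the plane.

### 3.1 General Graphs

**Theorem 1** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish networks with $\mathrm{OPT}\ge n^{1-\varepsilon}$ from networks with $\mathrm{OPT}\le n^{\varepsilon}$. This holds even if there is one source, all indegrees and outdegrees are at most two, all batteries equal one integer $K\le n$, and every arc costs $1$ or $K$.*

**PROOF.** We reduce from the following NP-complete problem [6].

3-SAT

INSTANCE: A formula $\varphi$ with variables $x_1,\dots,x_p$ and $q$ clauses of three literals each.

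QUESTION: Does $\varphi$ have a satisfying assignment?

We assume that every variable occurs, so $p\le 3q$. Given an integer $K\ge2$, we build a network from the following parts.

- There are *hubs* $H_0,\dots,H_{p+q}$, each a directed path on $6K$ nodes. The source $s$ is the first node of $H_0$, and $t$ is the last node of $H_{p+q}$.
- Each of the $3q$ occurrences of a literal in a clause has a *block*. This is a directed path on $K$ nodes, called *switches*.
- Each literal $\ell\in\{x_i,\bar x_i\}$ has a *track*. This is a directed path from the last node of $H_{i-1}$ to the first node of $H_i$, which passes through the blocks of $\ell$ one after another. If $\ell$ does not occur, its track is a single arc.
- For clause $j$, a matching of arcs leads from the last $3K$ nodes of $H_{p+j-1}$ to the $3K$ switches in the blocks of that clause. A second matching leads from these switches to the first $3K$ nodes of $H_{p+j}$. The arcs of the second matching are the *exits*.

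Exits cost $K$, all other arcs cost $1$, and all batteries are $K$. Thus a switch can forward $K$ packets along its track, or send one packet through its exit and nothing else. The degrees are as claimed, and $K\le n\le 33qK$.

**Lemma 2** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\ge K$.*

**PROOF.** Fix a satisfying assignment. Send $K$ packets from $s$ to $H_p$, using for each variable the track of its *false* literal. For each clause $j$, choose one of its blocks that belongs to a true literal. This block is still unused. Move the packets from $H_{p+j-1}$ to $H_{p+j}$ by sending one through each of its switches and out of the exit. Every sensor sends either at most $K$ packets of cost $1$, or a single packet of cost $K$. $\square$

**Lemma 3** *If $\mathrm{OPT}>3q$, then $\varphi$ is satisfiable.*

**PROOF.** Take a feasible integral flow of value more than $3q$. Call a switch *active* if its exit carries flow, and call a block *active* if it has an active switch. The first active switch of an active block is its *gate*. A gate sends exactly one packet, and there are at most $3q$ gates. Hence the flow contains an $s$–$t$ path $P$ that avoids all gates.

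We observe that *$P$ can enter an active block of clause $j$ only from $H_{p+j-1}$.* The only alternative is to arrive along the track at the first switch. Since the exits before the gate carry no flow, $P$ would then have to continue to the gate.

For $j\ge1$, the hub $H_{p+j}$ can be entered only by an exit of clause $j$. So if $P$ visits $H_{p+j}$, then clause $j$ has an active block, and $P$ has visited $H_{p+j-1}$ earlier. Going backwards from $t$, we find that every clause has an active block. We also find that $P$ visits $H_p$ before it uses any exit.

On its way to $H_p$, the path therefore traverses one complete track of each variable. By the observation, these tracks contain no active block. Make their literals false. Then the literal of every active block is true, so every clause is satisfied. $\square$

Finally, choose $K=(33q)^{\lceil1/\varepsilon\rceil}$. The construction takes polynomial time, and $n\le K^{1+\varepsilon}$. Hence $K\ge n^{1-\varepsilon}$ and $3q\le K^\varepsilon\le n^\varepsilon$. Theorem 1 now follows from Lemmas 2 and 3. $\square$

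**Corollary 4** *Let $0<\varepsilon<1$. Unless P=NP, the Integer Max-Flow WSNC problem has no $n^{1-\varepsilon}$-approximation, and no polynomial time algorithm with additive error at most $n^{1-\varepsilon}$.*

**PROOF.** For large $n$, either algorithm would distinguish the two cases of Theorem 1, applied with $\varepsilon/3$. $\square$

A single block already shows why it matters that batteries are respected exactly. Make its first switch the source and direct all its exits to $t$, so that $n=K$. With batteries $K$ the optimum is $1$, because no packet passes the first active switch. With batteries $2K$ the optimum is at least $K$.

### 3.2 The Geometric Model

In a geometric configuration, a sensor that can send $K$ packets over distance $h$ can send one packet over distance $h\sqrt K$. Packets could thus jump over a gate. We prevent this by approaching each switch with shorter and shorter hops. This takes about $\sqrt K\log K$ sensors per switch, which accounts for the exponent $2/3$.

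**Theorem 5** *For every fixed $\varepsilon\in(0,1/3)$, it is NP-hard to distinguish $\mathrm{OPT}\ge n^{2/3-\varepsilon}$ from $\mathrm{OPT}\le n^\varepsilon$ for geometric configurations in the Euclidean plane. This holds with one source, nodes at distinct integer points, and coordinates and (unequal) batteries bounded by a polynomial in $n$. Consequently, there is no $n^{2/3-\varepsilon}$-approximation for these configurations, unless P=NP.*

**PROOF.** Let $\varphi$ be as before. Let $R\ge16$ be a power of two, and put
$$K=R^2,\qquad U=K^2,\qquad W=12q+1.$$
We write $\langle a,b\rangle$ for the point $(aU,bU)$ of a coarse grid.

A *wire* is a directed horizontal or vertical segment with nodes at spacing $R$, including both ends. Wires that meet share the node there, except at the crossings described below. A step from a node to the next one on a wire is a *hop*. To *cut a gap* in a wire at a point, we delete its nodes at distance less than $2K$ from that point. This creates a hop of length $4K$, whose first node we call a *jumper*.

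*Variables.* The source is $\langle0,0\rangle$. For $i=1,\dots,p$ we lay these wires:

- the tracks of $x_i$ and $\bar x_i$, which run from $\langle0,y\rangle$ to $\langle W,y\rangle$ for $y=3i-2$ and $y=3i-1$ respectively;
- $\langle0,3i-3\rangle\to\langle0,3i-1\rangle$, which belongs to hub $H_{i-1}$;
- $\langle W,3i-2\rangle\to\langle W,3i\rangle\to\langle0,3i\rangle$, which belongs to hub $H_i$.

The two end nodes of the track of $\ell$ count as hub nodes. Its other nodes form the set $T_\ell$.

*Blocks.* Number the occurrences of literals $g=0,\dots,3q-1$, so that those of clause $j$ are $3j-3$, $3j-2$ and $3j-1$. For occurrence $g$, let $(a,b)$ be the point on the track of its literal with $a=(4g+2)U$. Its switches are the nodes $(a+kK,b)$ for $k=1,\dots,K$.

On the stretch of length $K$ before each switch, we change the spacing. There is first one hop of length $R$. It is followed by $R$ hops of length $R/2$, then $R$ hops of length $R/4$, and so on, ending with $R$ hops of length $1$. These lengths add up to $R+R(R-1)=K$.

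We also cut a gap in the track at $(a+2U,b)$. The *block* of $g$ consists of the nodes of this track with first coordinate in $[a,a+2U]$. Its last node is a jumper.

*Clauses.* With $(a,b)$ as above, an occurrence in clause $j$ receives a *feeder*
$$(a,(3p+1)U)\to(a,b+3K/2)\to(a+U,b+3K/2),$$
which belongs to $H_{p+j-1}$, and a *drain*
$$(a+K,b-K)\to(a+U,b-K)\to(a+U,0),$$
which belongs to $H_{p+j}$. The following wires connect the parts of each hub.

- To $H_p$ we add $\langle0,3p\rangle\to\langle0,3p+1\rangle\to\langle10,3p+1\rangle$.
- To $H_{p+j}$, for $1\le j\le q$, we add $\langle12j-9,0\rangle\to\langle12j+1,0\rangle$. If $j<q$, we continue this to $\langle12j+1,3p+1\rangle$ and then to $\langle12j+10,3p+1\rangle$.

The sink is $\langle W,0\rangle$. Wherever a vertical wire of this step crosses a horizontal wire laid for the variables, we cut a gap in the vertical wire. There are no other crossings, and each crossing is at distance at least $U$ from every block.

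*Batteries.* The nodes on the horizontal part of a feeder have battery $4K^2$, and hence range $2K$. Every other sensor has battery $Kh^2$, where $h$ is the length of its outgoing hop or hops, and hence range $Rh$. For a jumper this range is $4KR\le U/4$. For $h=R$ it is $K$, and for $h<R$ it is at most $K/2$.

The *exit* of a switch is the arc to the drain node directly below it. It costs $K^2$, which is the whole battery of the switch.

**Lemma 6** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\ge K$.*

**PROOF.** Route $K$ packets along the wires as in Lemma 2. Every sensor can afford $K$ packets on its outgoing hops. In the block chosen for a clause, each switch receives one packet from the feeder node directly above it, and sends it through its exit. That feeder node spends at most $KR^2+(3K/2)^2\le4K^2$. $\square$

For the converse we need a list of all usable arcs. For $\ell\in\{x_i,\bar x_i\}$, order $H_{i-1}\cup T_\ell\cup H_i$ by putting $H_{i-1}$ first, then $T_\ell$ from left to right, and $H_i$ last.

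**Lemma 7** *Every usable arc $vw$ is of at least one of the following types.*

- *(a) $v\in H_k$ and $w\in H_{k'}$ with $k'\le k$.*
- *(b) For some $\ell\in\{x_i,\bar x_i\}$, both ends lie in $H_{i-1}\cup T_\ell\cup H_i$, and at least one lies in $T_\ell$. If $v$ precedes $w$, no switch lies strictly between them. If $w$ precedes $v$ and lies in a block, then $v$ lies in the same block.*
- *(c) $v\in H_{p+j}$ with $0\le j\le q$, and $w$ is a track node that lies in no block, or in a block of clause $j$ or $j+1$.*
- *(d) $vw$ is an exit.*

**PROOF.** Arcs within one hub have type (a). All wires follow the coarse grid up to a displacement of $3K/2$, and all ranges are at most $U/4$. So a usable arc between different hubs or tracks can occur only near an end of a track, near a crossing, or alongside a block. We examine these three places, and then the arcs within one track.

*Ends of tracks.* These are at distance at least $U$ from all blocks. The arcs between a track and the hub attached there have type (b).

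*Crossings.* Near a crossing, the nodes of the horizontal wire have range $K$. They do not reach the vertical wire, whose nodes are at least $2K$ away. The vertical wire belongs to a hub of index at least $p$. The nodes that it reaches on the horizontal wire lie in a hub of index at most $p$, or on a track outside the blocks. These arcs have type (a) or (c).

*Alongside a block.* The feeder is at distance at least $3K/2$ from the track and at least $5K/2$ from the drain. The jumper of the block is at distance at least $U-2K$ from both the feeder and the drain. Hence the track does not reach the feeder, and the feeder and the drain do not reach each other. Arcs from the feeder or the drain to the track have type (c).

All drain nodes have first coordinate in $[a+K,a+U]$ and lie at least $K$ below the track. A track node that reaches one of them must therefore have range $K$ and lie directly above it. Such a node is a switch, and the arc is its exit.

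*Within a track.* Let $u$ be a switch. Consider a node with hop length $h<R$ in the stretch just before $u$. Its distance to $u$ is at least $h+R(h-1)$, and its range is $Rh$. So it reaches at most $R-h$ beyond $u$, while the next node after $u$ is at distance $R$. A node with hop length $R$ is at distance at least $K$ from the next switch to its right, and has range $K$. A jumper is at distance at least $2U$ from the next switch. Thus no forward arc skips a switch.

Finally, a node to the right of a block is at distance at least $4K$ from that block. Either its range is at most $K$, or it is a jumper of a later block and is at least $2U$ away. So no backward arc enters a block from outside. All arcs within a track therefore have type (b). $\square$

**Lemma 8** *If $\mathrm{OPT}>3q$, then $\varphi$ is satisfiable.*

**PROOF.** Define active switches, active blocks and gates as in Lemma 3. All costs are positive, so a gate again sends exactly one packet. Hence the flow contains an $s$–$t$ path $P$ that avoids all gates.

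The *rear* of an active block consists of its nodes after the gate. Every exit on $P$ starts in a rear. An arc of $P$ of type (b) cannot enter a rear from outside: a forward arc would start at the gate or skip it, and a backward arc would start in the same rear. So $P$ can enter the rear of a block of clause $j$ only by an arc of type (c), from $H_{p+j-1}$ or $H_{p+j}$.

Fix a clause $j$, and consider the first arc of $P$ that ends in a hub of index at least $p+j$. By Lemma 7 it is an exit, of some clause $j'\ge j$. Before using it, $P$ has visited $H_{p+j'-1}$ or $H_{p+j'}$. By the choice of the arc, $j'=j$. Thus every clause has an active block.

Now fix a variable $x_i$. Let $w$ be the first node of $P$ in a hub of index at least $i$, and let $v$ be the last hub node before $w$. Up to $w$, the path uses no arc of type (c). It therefore enters no rear and uses no exit. So its part from $v$ to $w$ consists of arcs of type (b), and leads from $H_{i-1}$ to $H_i$ through one track of $x_i$. Since no forward arc skips a switch, it visits every switch of that track. Hence the track has no gate, and no active block.

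Make the literals of these tracks false. Then the literal of every active block is true, and $\varphi$ is satisfied. $\square$

It remains to count the nodes. The wires have total length $O(q^2U)$, which gives $O(q^2R^3)$ nodes at spacing $R$. The shorter hops add at most $3qKR\log_2R$ nodes. Thus $n\ge K$ and $n=O(q^2R^3\log R)$. Coordinates are $O(qK^2)$, and batteries are at most $16K^3$.

Let $R$ be the least power of two that is at least $(16q)^c$. For a sufficiently large constant $c=c(\varepsilon)$, we have $n\le R^{3+\varepsilon}$ and $3q\le R^\varepsilon\le n^\varepsilon$. Then $K\ge n^{2/(3+\varepsilon)}\ge n^{2/3-\varepsilon}$. The construction takes polynomial time, so Lemmas 6 and 8 prove the stated gap. The last assertion follows by applying this gap with $\varepsilon/3$. This completes the proof of Theorem 5. $\square$

## 4 Approximation Algorithms

We now show that neither exponent can be increased, unless P=NP. The algorithms allow any number of sources.

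### 4.1 General Graphs

We start with a rounding lemma in the manner of Shmoys and Tardos [9].

**Lemma 9** *Given a rational flow $f$, one can find in polynomial time an integral flow $g$ with $|g|\ge|f|$ that uses only arcs used by $f$. Moreover, for every integral flow $g'\le g$ and every sensor $v$ that sends a packet in $g'$:*

1. *the outflow of $v$ in $g'$ is at most its outflow in $f$, rounded up;*
2. *the energy spent by $v$ in $g'$ is at most that spent in $f$, plus the cost of the most expensive arc that $v$ uses in $g'$.*

**PROOF.** Let $a_1,\dots,a_m$ be the arcs leaving $v$ that carry flow in $f$, with costs $c_1\ge\dots\ge c_m$. Put $c_{m+1}=0$ and $F_i=f_{a_1}+\dots+f_{a_i}$. Add a path $v\to v_m\to\dots\to v_1$ on new nodes, and give the arc entering $v_i$ capacity $\lceil F_i\rceil$. Let $a_i$ start at $v_i$ instead of $v$, with unbounded capacity. Do this for every sensor, and drop the arcs not used by $f$.

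The result is an ordinary flow network with integral capacities, in which $f$ induces a flow of value $|f|$. Let $g$ be an integral maximum flow in this network, read on the original arcs.

For $g'\le g$, the sums $G_i=g'_{a_1}+\dots+g'_{a_i}$ satisfy $G_i\le\lceil F_i\rceil$. Taking $i=m$ proves (1). If $a_k$ is the first arc in the list that $g'$ uses, then $v$ spends
$$\sum_{i\ge k}(c_i-c_{i+1})G_i\ \le\ \sum_{i\ge k}(c_i-c_{i+1})(F_i+1)\ \le\ \sum_i c_if_{a_i}+c_k .$$
This proves (2). $\square$

**Theorem 10** *A feasible integral flow of value at least $\mathrm{OPT}^*-n$ can be found in polynomial time, and the problem has an $(n+1)$-approximation. If $e_{vw}\le(1-\delta)E_v$ for all usable arcs $vw$, with $\delta\in(0,1)$ rational, then value $\delta\cdot\mathrm{OPT}^*$ can be attained in polynomial time.*

**PROOF.** Let $f$ be an optimal fractional flow. Apply Lemma 9, and keep only the source-to-sink paths of the resulting flow. Consider the sensors one at a time. If the current sensor sends anything, remove one packet from a path through the most expensive arc that it uses. By (2), its energy constraint now holds, and later removals preserve this. At most $n$ packets are lost.

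If $\mathrm{OPT}\ge1$, we can also send a single packet. The better of the two flows has value at least $\max\{1,\mathrm{OPT}-n\}\ge\mathrm{OPT}/(n+1)$.

For the last statement, apply Lemma 9 to $\delta f$. Each sensor $v$ then spends at most $\delta E_v+(1-\delta)E_v$. $\square$

With $\delta=1/2$ we obtain the ratio 2 conjectured in [2], provided that every sensor can afford each of its usable arcs twice.

### 4.2 The Geometric Model

Lemma 9 causes no violation at a sensor whose outflow is at most one. It also causes none at a sensor that spends at most half its battery and uses only arcs costing at most half its battery. We bring every sensor into one of these two cases. The key step is to shortcut the paths of a fractional flow, so that few sensors need to give up their expensive arcs.

**Theorem 11** *For geometric configurations in any metric space, one can find in polynomial time a feasible integral flow of value at least $\mathrm{OPT}^*/O((n\log n)^{2/3})$.*

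**PROOF.** Write $k=\mathrm{OPT}^*$ and assume $k>0$. Put
$$L=\lceil\log_2(9n)\rceil,\qquad M=\left\lceil\big(152(2L+1)n\big)^{1/3}\right\rceil .$$
We find a flow of value at least $k/(2M^2)$. If $k\le M^2$, one packet suffices. If $k\ge2n$, we use Theorem 10. So assume $M^2<k<2n$, which implies $M\le n$. Set
$$z=\frac{k}{M^2},\qquad \eta=\frac1{6\sqrt z},\qquad \theta=\frac{\eta^2}{M}=\frac{M}{36k}.$$
Then $1<z<2n$, and hence $2^{-L}\le\eta$.

The *load* of an arc $vw$ is $\lambda(vw)=e_{vw}/E_v=(d(v,w)/r(v))^2$. The load of a path is the sum of the loads of its arcs. We call an arc $vw$

- *heavy*, if $\lambda(vw)>1/2$;
- *tiny*, if $d(v,w)\le3\eta\,r(v)$, that is, if $\lambda(vw)\le1/(4z)$;
- *rising*, if $w$ is a sensor, $r(w)\ge2r(v)$ and $d(v,w)\le2\eta\,r(v)$.

Rising arcs are tiny, and tiny arcs are usable and not heavy. A sensor is *covered* if a path of $L$ rising arcs starts at it. After squaring, all these conditions are comparisons of rational numbers. The rising arcs form an acyclic graph, so the covered sensors and their paths can be found in polynomial time.

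Decompose an optimal fractional flow into simple paths $P$ with weights $\alpha_P$, and let $f$ be their sum. Then $\sum_P\alpha_P=k$. Dividing each energy constraint by $E_v$ and summing gives $\sum_P\alpha_P\lambda(P)\le n$.

*Step 1: cut the paths into pieces.* Scan the arcs of $P$ in order. Add an arc to the current piece if the piece then has at most $M$ arcs and load at most $\theta$. Otherwise call the arc a *link*, and start a new piece at its head. A piece may consist of a single node. Since $\theta<1/2$, every heavy arc is a link.

A piece together with the link after it has more than $M$ arcs, or load more than $\theta$. So the number $\sigma(P)$ of pieces is at most $1+n/M+\lambda(P)/\theta$. It follows that
$$\sum_P\alpha_P\,\sigma(P)\ \le\ k+\frac{kn}{M}+\frac n\theta\ \le\ \frac{38kn}{M}. \tag{1}$$

*Step 2: shortcut the pieces.* Take a piece with at least one arc, and let $w_0$ be its first node. Let $w_{i+1}$ be the first sensor after $w_i$ in the piece with range at least $2r(w_i)$. Continue as long as possible, ending with $w_m$. Replace the piece by $w_0,\dots,w_m$, followed by its last node if that differs from $w_m$.

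The new arc leaving $w_i$ replaces at most $M$ arcs of total load at most $\theta$, whose tails all have range less than $2r(w_i)$. By the triangle inequality and the Cauchy–Schwarz inequality, its length is at most
$$2r(w_i)\sqrt{M\theta}=2\eta\,r(w_i).$$
So all new arcs are tiny, and the arcs $w_iw_{i+1}$ are rising. In particular, $w_i$ is covered for $i\le m-L$. The new piece has at most $L+1$ uncovered sensors.

*Step 3: reroute heavy links at covered sensors.* Let $vu$ be a heavy link with $v$ covered, and let $v=v_0,v_1,\dots,v_L$ be a path of rising arcs. Replace the link by this path, followed by the arc $v_Lu$ if $v_L\ne u$. That arc is tiny, because
$$d(v_L,u)\ \le\ \sum_{i<L}2\eta\,r(v_i)+r(v)\ \le\ (2\eta+2^{-L})\,r(v_L)\ \le\ 3\eta\,r(v_L).$$
Each replacement adds at most $L$ sensors.

After all replacements, delete the cycles from the resulting walk. We obtain a simple path $P'$ with the same ends as $P$ and with three properties:

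- each of its arcs is tiny or belongs to $P$;
- none of its heavy arcs leaves a covered sensor;
- it contains at most $(2L+1)\sigma(P)$ uncovered sensors.

*Step 4: scale and discard.* Give each $P'$ weight $\alpha_P/M^2$. This is a flow of value $z$. Let $Q$ be the set of uncovered sensors whose outflow exceeds one. The total outflow of the uncovered sensors is bounded through (1), and so
$$|Q|\ \le\ \frac{2L+1}{M^2}\cdot\frac{38kn}{M}\ \le\ \frac k4 .$$
In $f$, at most two units leave any sensor on heavy arcs. In the new flow, at most $2/M^2$ units do. Discard all paths that leave a sensor of $Q$ on a heavy arc. Their total weight is at most $2|Q|/M^2\le z/2$. The remaining flow $f'$ has value at least $z/2$. In $f'$, every sensor has outflow at most one or uses no heavy arc.

*Step 5: round.* In $f'$, a sensor $v$ spends at most $E_v/M^2$ on arcs inherited from the original paths. As the paths are simple, its outflow is at most $z$, so it spends at most $z\cdot E_v/(4z)$ on tiny arcs. Since $M\ge2$, the total is at most $E_v/2$.

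Apply Lemma 9 to $f'$. A sensor with outflow at most one in $f'$ now sends at most one packet, on a usable arc. Any other sensor $v$ uses no heavy arc, and therefore spends at most $E_v/2+E_v/2$. The integral flow is thus feasible, and its value is at least $z/2=k/(2M^2)$. $\square$

## 5 Conclusion

Assuming P$\ne$NP, the best exponent of $n$ in the approximation ratio for Integer Max-Flow WSNC is $1$ on general directed networks. It is $2/3$ on geometric configurations with arbitrary batteries, both in the plane and in general metrics. The difficulty comes from arcs that consume nearly a whole battery: if all usable costs are at most a fixed fraction, less than one, of the sender's battery, then Theorem 10 gives a constant ratio.

Our geometric reduction uses two dimensions and unequal batteries. It does not settle the approximability of configurations on a line, or of configurations in the plane with equal batteries. Both cases are strongly NP-hard by [2].
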